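\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.75in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Hardness for\\ Stackelberg Games with Convex Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Stackelberg game with convex risk measures, each player ranks random rewards by a concave utility, and the follower responds optimally to the leader's commitment. Sinha proved that computing an $\epsilon$-Stackelberg equilibrium is NP-hard for all sufficiently small constants $\epsilon$, even under two conditions that make the follower response unique. That proof starts from the inapproximability of cubic maximum cut, which rests on the PCP theorem. We give a short reduction directly from 3SAT. The follower has entropic utility and two actions, and we determine its response from the sign of one derivative. With rewards in $[0,1]$ and an exact follower response, as in the original theorem, the reduction gives NP-hardness for every $\epsilon\in[0,1)$. This range is the largest possible.
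\end{abstract}

\section{Introduction}

An optimal commitment in a finite two-player game with risk-neutral players can be found by linear programming~\citep{conitzer2006}. \citet{sinha2026} recently introduced Convex-risk Utilities based Stackelberg Games (CUSGs), where rewards depend on a random environment and each player evaluates them with its own risk criterion. The main theorem of that paper (Theorem~2 there) shows that tractability is lost in this model. For some constant $\epsilon_0>0$ and all $\epsilon\in(0,\epsilon_0]$, an $\epsilon$-Stackelberg equilibrium is NP-hard to compute, even in games that satisfy \emph{strict concavity modulo translations} and \emph{active-tie independence}.

The only earlier proof that we know is the original one. It imports a constant gap from the inapproximability of maximum cut in cubic graphs~\citep{berman2001}, and so depends on the PCP theorem~\citep{arora1998}. To carry this gap into a game, it builds a penalized continuous form of maximum cut, introduces three families of follower actions, solves their KKT system in terms of a threshold, and bounds the error that the threshold causes in the leader's value.

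We show that \emph{the follower can create the gap}. Our follower only decides whether to accept a small bet on the parity of six fair coins, and the leader is paid when the bet is declined. The leader's commitment controls a background reward driven by the same coins. Under entropic utility, the follower's marginal gain from starting to bet is proportional to a sum of squares, one for each clause of a 3SAT formula. If the commitment encodes a satisfying assignment, the sum vanishes and the follower declines. If the commitment rounds to a falsifying assignment, the sum outweighs the risk of the bet and the follower accepts with probability one.

The Stackelberg value is therefore $1$ for satisfiable formulas and $0$ for unsatisfiable ones. The only complexity result used is the NP-completeness of 3SAT, and none of the steps listed above is needed. We recover the original theorem in the same setting, with uniform samples and entropic utilities of parameter one. We also strengthen it in two ways. The follower has \emph{two actions}, and \emph{any $\epsilon_0<1$ works}, whereas the constants of \citet{sinha2026} give $\epsilon_0\approx 2.5\times10^{-5}$.

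\section{Related Work}

\paragraph{Hardness beyond Expected Utility.}
The model and the theorem are due to \citet{sinha2026}. We keep three features of that construction: a dummy leader action that lets the other coordinates take the values $0$ and $1/n$, follower payoffs centered at $1/2$, and leader payoffs that depend only on the follower's action. NP-hardness is also known for the existence of equilibria under risk-modeling valuations~\citep{mavronicolas2015}, for commitment against quantal responders in extensive-form games~\citep{milec2021}, and for persuading a two-action receiver with a succinctly described polyhedral risk preference~\citep{chen2026}. Our games, in contrast, are explicit one-shot commitment games with a fixed utility.

\paragraph{Encodings by Sums of Exponentials.}
Writing a formula as a sum, over clauses, of products of squared distances is a standard device; see \citet{gu1994}. \citet{akian2020} reduce 3SAT to systems of posynomial equations. The closest gadget to ours is the hyperbolic edge gadget of \citet{overman2026}, designed for planning against a learner in rank-one games. It uses four signed exponentials to produce a product of two hyperbolic sines in the numerator of a softmax average and the matching hyperbolic cosines in the denominator, and thereby approximates the Motzkin--Straus quadratic. Equation~\eqref{eq:phi} below uses the six-factor form of the same identity. Further away, \citet{eeckhoudt2006} show that choices between simple pairs of lotteries reveal the signs of higher derivatives of a utility function, and our parity bet is in that spirit. Our contribution is to combine these ingredients with a bet small enough that the follower's response separates the two cases completely.

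\section{Preliminaries and Model}

All definitions in this section follow \citet{sinha2026}.

\paragraph{Convex-Risk Utilities.}
The environment $\xi$ takes $K$ values $\xi_1,\ldots,\xi_K$, called samples, each with positive probability. We identify a random reward $X$ with its vector of values in $\mathbb{R}^K$. A \emph{convex-risk utility} is a concave, monotone function $\rho:\mathbb{R}^K\to\mathbb{R}$ with $\rho(0)=0$ and $\rho(X+t)=\rho(X)+t$ for every constant $t$. We use only the \emph{entropic utility} with parameter one,
\begin{equation}\label{eq:entropic}
\rho(X)=-\log\E\bigl[e^{-X}\bigr].
\end{equation}

\paragraph{The Stackelberg Game.}
A CUSG has a leader $L$ and a follower $F$. Player $\nu\in\{L,F\}$ has a finite action set $A_\nu$, explicitly listed rewards $u_\nu(i,j\mid\xi_k)\in[0,1]$, and a convex-risk utility $\rho_\nu$. Mixed strategies $\x\in\Delta(A_L)$ and $\y\in\Delta(A_F)$ give this player the random reward
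\[
G_\nu(\x,\y)=\sum_{i\in A_L}\sum_{j\in A_F}x_iy_j\,u_\nu(i,j\mid\xi)
\]
and the utility $U_\nu(\x,\y)=\rho_\nu(G_\nu(\x,\y))\in[0,1]$. We write $\e_i$ for the pure strategy $i$. The leader commits to $\x$, after which the follower maximizes $U_F(\x,\cdot)$. The theorem concerns games that meet the next two conditions.

\begin{definition}[Strict concavity modulo translations]\label{def:strict}
The utility $\rho_F$ has this property if
\[
\rho_F(\lambda X+(1-\lambda)Y)>\lambda\rho_F(X)+(1-\lambda)\rho_F(Y)
\]
for all $\lambda\in(0,1)$ and all $X,Y$ with $X-Y$ nonconstant.
\end{definition}

\begin{assumption}[Active-tie independence]\label{ass:tie}
Let $\alpha_F(\q)=\sup_X\{\rho_F(X)-\q^\top X\}$. At each commitment $\x$, the function
\begin{equation}\label{eq:dual}
\q\mapsto\alpha_F(\q)+\max_{j\in A_F}\q^\top G_F(\x,\e_j)
\end{equation}
has a minimizer $\q$ on the probability simplex $\Delta_K$ for which the vectors $G_F(\x,\e_j)$, with $j$ ranging over $\argmax_{j}\q^\top G_F(\x,\e_j)$, are affinely independent.
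\end{assumption}

In such games the follower has a unique best response $\y^*(\x)$, and the value $V=\max_{\x}U_L(\x,\y^*(\x))$ is attained \citep[Theorem~1]{sinha2026}. We do not rely on that result, since we verify both facts directly for our games. An \emph{$\epsilon$-Stackelberg equilibrium} consists of a commitment $\widehat{\x}$ with $U_L(\widehat{\x},\y^*(\widehat{\x}))\geq V-\epsilon$, together with its exact response $\y^*(\widehat{\x})$.

\section{Hardness of Approximation}

We encode a formula by a function on the leader simplex and then make this function appear in the follower's utility. The proofs of the lemma and the two propositions take a few lines each and are in Appendix~\ref{app:proofs}.

\paragraph{Source Problem: 3SAT.}
Let $\varphi$ be a conjunction of $m\geq1$ clauses over variables $v_1,\ldots,v_n$, where each clause is a disjunction of three literals, not necessarily distinct. Deciding whether $\varphi$ is satisfiable is NP-complete~\citep{karp1972}.

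Let $A_L=\{0,1,\ldots,n\}$. The \emph{encoding} of a truth assignment is the commitment with $x_i=1/n$ when $v_i$ is true, $x_i=0$ when $v_i$ is false, and the remaining probability on action $0$. The \emph{rounding} of an arbitrary commitment $\x$ is the assignment in which $v_i$ is true exactly when $x_i\geq1/(2n)$.

List every literal of clause $c$ twice, obtaining $\ell_{c,1},\ldots,\ell_{c,6}$, and define the affine functions
\[
d_{c,r}(\x)=\begin{cases}(x_i-1/n)/16,&\ell_{c,r}=v_i,\\ x_i/16,&\ell_{c,r}=\neg v_i.\end{cases}
\]
They satisfy $|d_{c,r}|\leq1/16$ on $\Delta(A_L)$. Set
\begin{align*}
S(\x)&=\frac1m\sum_{c=1}^m\prod_{r=1}^6\sinh d_{c,r}(\x),\\
C(\x)&=\frac1m\sum_{c=1}^m\prod_{r=1}^6\cosh d_{c,r}(\x),\qquad
\delta=\frac{1}{2m(32n)^6}.
\end{align*}
Since $1\leq\cosh t\leq e^{|t|}$, we have $1\leq C(\x)\leq e^{3/8}<2$. Each product in $S$ is a square, because the literals are listed twice. As a result, $S$ detects even one violated clause.

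\begin{lemma}[Clause test]\label{lem:test}
If $\x$ encodes a satisfying assignment of $\varphi$, then $S(\x)=0$. If the rounding of $\x$ falsifies $\varphi$, then $S(\x)\geq2\delta$.
\end{lemma}

\paragraph{Reduction to a Game with Two Follower Actions.}
Let $A_F=\{0,1\}$, and identify a follower strategy with the probability $y\in[0,1]$ of action $1$, which accepts the bet. A sample is a pair $(c,\sigma)$ of a clause $c$ and a sign vector $\sigma\in\{-1,1\}^6$. All $K=64m$ samples are equally likely. Write $\chi(\sigma)=\sigma_1\cdots\sigma_6$ for the parity. Both players use the utility in Equation~\eqref{eq:entropic}, and the payoffs are
\begin{align*}
u_L(i,j\mid c,\sigma)&=1-j,\\
u_F(i,j\mid c,\sigma)&=\frac12-\sum_{r=1}^6\sigma_r\,d_{c,r}(\e_i)+\delta j\chi(\sigma).
\end{align*}
They lie in $[0,1]$, because $|u_F-1/2|\leq3/8+\delta<1/2$. They are also integer multiples of $\delta$, because $16n$ divides $1/\delta$. The game can thus be written down in polynomial time, even in unary.

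The leader's reward is deterministic, so $U_L(\x,y)=1-y$. As each $d_{c,r}$ is affine, the follower's reward is
\begin{equation}\label{eq:reward}
G_F(\x,y)=\frac12-\sum_{r=1}^6\sigma_r\,d_{c,r}(\x)+\delta y\chi(\sigma).
\end{equation}
Hence $U_F(\x,y)=1/2-\log\Phi_\x(y)$, where
\[
\Phi_\x(y)=\E\Bigl[e^{-\delta y\chi(\sigma)}\prod_{r=1}^6e^{\sigma_rd_{c,r}(\x)}\Bigr].
\]
The first factor equals $\cosh(\delta y)-\chi(\sigma)\sinh(\delta y)$. Given $c$, the six signs are independent, with $\E[e^{\sigma_rt}]=\cosh t$ and $\E[\sigma_re^{\sigma_rt}]=\sinh t$. The follower therefore minimizes
\begin{equation}\label{eq:phi}
\Phi_\x(y)=C(\x)\cosh(\delta y)-S(\x)\sinh(\delta y)
\end{equation}
over $y\in[0,1]$. This function is monotone in each of the two cases of Lemma~\ref{lem:test}.

\begin{proposition}[Follower response]\label{prop:response}
Every commitment $\x$ has a unique best response $y^*(\x)$. It equals $0$ if $S(\x)=0$, and it equals $1$ if $S(\x)\geq2\delta$.
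\end{proposition}

\paragraph{Structural Assumptions and Additive Separation.}
It remains to check that the game belongs to the required class. Strict concavity comes from H\"older's inequality, and two reward vectors are affinely independent as soon as they are distinct.

\begin{proposition}[Structural conditions]\label{prop:conditions}
The game above is a CUSG that satisfies Definition~\ref{def:strict} and Assumption~\ref{ass:tie}.
\end{proposition}

\begin{theorem}[Constant-additive hardness]\label{thm:main}
For every fixed $\epsilon\in[0,1)$, it is NP-hard to compute an $\epsilon$-Stackelberg equilibrium of a CUSG that satisfies strict concavity modulo translations and Assumption~\ref{ass:tie}. This holds even when the follower has two actions, the samples are equally likely, and both players use entropic utility with parameter one. For the same games, it is NP-hard to distinguish $V=1$ from $V=0$.
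\end{theorem}

\begin{proof}
Given $\varphi$, construct the game above, which is in the stated class by Proposition~\ref{prop:conditions}. The leader's utility from a commitment $\x$ is $1-y^*(\x)$. By Lemma~\ref{lem:test} and Proposition~\ref{prop:response}, this utility is $1$ if $\x$ encodes a satisfying assignment, and it is $0$ if the rounding of $\x$ falsifies $\varphi$. Thus $V=1$ if $\varphi$ is satisfiable and $V=0$ otherwise, and the value is attained in both cases.

Let $\widehat{\x}$ be the commitment in an $\epsilon$-Stackelberg equilibrium. If $\varphi$ is satisfiable, then $\widehat{\x}$ earns at least $1-\epsilon>0$, so its rounding satisfies $\varphi$. If $\varphi$ is unsatisfiable, no rounding does. Rounding $\widehat{\x}$ and evaluating $\varphi$ therefore decides 3SAT.
\end{proof}

Theorem~2 of \citet{sinha2026} follows with any $\epsilon_0\in(0,1)$. For $\epsilon\geq1$, every commitment is $\epsilon$-optimal, so the range cannot be extended. The hardness does not come from having to write down irrational numbers: the reduction reads only $\widehat{\x}$, and each constructed game has an exact equilibrium in which all probabilities are multiples of $1/n$.

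\section{Conclusion}

A follower with entropic utility and one binary decision can check an entire 3SAT formula. This gives an elementary proof that CUSGs are NP-hard to solve within any additive error below one. The argument uses the exact follower response required by the definition of an $\epsilon$-Stackelberg equilibrium, since the follower's stake $\delta$ is inverse polynomial in the formula size. We make no claim about followers that may lose a constant amount of utility.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
If $\x$ encodes a satisfying assignment, every clause $c$ has a true literal $\ell_{c,r}$. For this literal $d_{c,r}(\x)=0$, so every product in $S(\x)$ vanishes.

If the rounding of $\x$ falsifies a clause $c$, then $x_i<1/(2n)$ for each literal $v_i$ of $c$, and $x_i\geq1/(2n)$ for each literal $\neg v_i$ of $c$. Thus $|d_{c,r}(\x)|\geq1/(32n)$ for all $r$. Every product in $S(\x)$ is a square, and $|\sinh t|\geq|t|$. Keeping only clause $c$ gives $S(\x)\geq(32n)^{-6}/m=2\delta$.
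\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:response}}]
The function $\Phi_\x$ is positive by definition, and Equation~\eqref{eq:phi} gives $\Phi_\x''=\delta^2\Phi_\x>0$. It therefore has a unique minimizer on $[0,1]$. If $S(\x)=0$, then $\Phi_\x(y)=C(\x)\cosh(\delta y)$ is minimized at $y=0$. If $S(\x)\geq2\delta$, then $C(\x)<2$ and $0\leq\tanh(\delta y)\leq\delta$ give
\[
\Phi_\x'(y)=\delta\cosh(\delta y)\bigl(C(\x)\tanh(\delta y)-S(\x)\bigr)<0
\]
throughout $[0,1]$, so the minimizer is $y=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:conditions}}]
The function $\rho$ in Equation~\eqref{eq:entropic} is monotone and satisfies $\rho(0)=0$ and $\rho(X+t)=\rho(X)+t$. For $\lambda\in(0,1)$, H\"older's inequality gives
\[
\E\bigl[e^{-\lambda X-(1-\lambda)Y}\bigr]\leq\E\bigl[e^{-X}\bigr]^{\lambda}\,\E\bigl[e^{-Y}\bigr]^{1-\lambda}.
\]
Equality holds only if $e^{-X}$ and $e^{-Y}$ are proportional, that is, only if $X-Y$ is constant. Applying $-\log$ proves both concavity and Definition~\ref{def:strict}.

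The function in Equation~\eqref{eq:dual} is a supremum of affine functions of $\q$. It is thus lower semicontinuous and has a minimizer on the compact set $\Delta_K$. By Equation~\eqref{eq:reward}, the reward vectors of the two pure follower actions differ by $\delta\chi\neq0$ at every $\x$. Every subset of these two vectors is therefore affinely independent, which proves Assumption~\ref{ass:tie}.
\end{proof}

\end{document}
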